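# How Much Tractability Does Offline RL Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tractable sequence models answer probabilistic queries exactly, and have been proposed as a way to obtain good actions from offline data in stochastic environments. This paper determines what that ability is worth in the worst case, when a finite trajectory model is accessed only through queries.

We grade tractability by *depth*, the number of nested rounds of marginalization that a query may use. Inner rounds may apply any function to probabilities and returns, but may not read the names of states or actions. Depth zero already includes all marginals, MAP and entropies.

We prove that inference of any fixed depth can be replaced by polynomially many samples, at the price of constant-factor changes in coverage, error and model size and a constant increase in horizon. We then locate the depth at which this stops. To compete, up to error 1/5, with all policies of coverage $C$, depth $O(\log C/\log\log C)$ gives a fixed polynomial query cost at every horizon $H$. Below a constant fraction of that depth the cost is $H^{\Omega(\log C/\log\log C)}$, provided $C$ exceeds an absolute constant and $\log C\le H^{1/10}$. The main tool is a lifting theorem for adaptive additive queries that uses a two-bit gadget.

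## 1 Introduction

An offline RL agent can be built by fitting a sequence model to logged trajectories and consulting it at evaluation time. Liu, Liu, Van den Broeck and Liang [1] argued that such agents are held back by the queries their models cannot answer. Their algorithm, Trifle, uses a probabilistic circuit to compute exact marginals, and stochastic environments are one of its main motivations. They also showed that the query they would ideally use, conditioning on a high *expected* return, is NP-hard.

This leaves the central question open. Marginals might be enough, the NP-hard query might be the missing ingredient, or something stronger might be required. *Which exact queries must a sequence model answer for near-optimal control to become easy?*

We assume a perfect model and charge only for queries, so that the question concerns inference alone. There are three contributions.

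*Shallow tractability can be simulated by sampling.* Suppose an agent uses exact inference of fixed depth and has a guarantee on all stochastic models of a given size. We convert it into an agent that only draws next-variable samples. The number of queries grows polynomially, and the parameters of the guarantee change by constants (Theorem 1 and Corollary 1). This covers every query used by Trifle, and also the NP-hard query with the return as its value estimate.

*A depth threshold that does not depend on the horizon.* For constant error and coverage $C$ in the range stated above, depth $\Theta(\log C/\log\log C)$ is necessary and sufficient for a fixed polynomial query cost (Theorem 3). In particular, no fixed depth gives a cost polynomial in $H$ and $C$.

*A lifting theorem for additive queries.* Encode each of $N$ numbers in the correlation of two noisy bits. Then adaptive modular sums over all $2N$ bits can be simulated by reading a few of the numbers: polynomially many in the total answer length and $\log N$ (Theorem 2).

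## 2 Preliminaries

**Offline RL with a sequence model.** A *model* of horizon $H$ is a distribution $p$ on a finite product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_H$. Each position is either an action or an observation. The last variable is an observation, the return $R\in[0,1]$. The conditionals $p(x_t\mid x_{<t})$ give the behavior policy at action positions and the dynamics at observation positions. With histories as states, this is an MDP.

A model has *size* $n$ if $H\le n$, every $|\mathcal X_t|\le2^n$, and every nonzero conditional is at least $2^{-n}$.

A policy $\pi$ replaces the action conditionals, using only actions of positive behavior probability. Write $p^\pi$ for its trajectory law and $J(\pi)$ for its expected return. Its *coverage* is $\max_{x:p(x)>0}p^\pi(x)/p(x)$.

An *agent* knows the alphabets and position types, plays one episode, and may query the model at any time. It has unlimited computation. It is *$(C,\varepsilon)$-competitive* on $p$ if its expected return is at least $J(\pi)-\varepsilon$ for every $\pi$ of coverage at most $C$.

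**Tractable queries.** As in the compositional view of circuit inference [4, 5], we build queries from pointwise operations and marginalization. A *table* is a real function on $\mathcal X$ specified by one of the following recipes.

- A table of depth $0$ is $\varphi(p(x),R)$.
- A table of depth $i+1$ is $\varphi(T_1(x),\dots,T_w(x))$. Each $T_l$ is a table of depth at most $i$, or is obtained from one by summing or maximizing out any set of variables.

The functions $\varphi$ and the width $w$ are unrestricted. A *depth-$j$ agent* may make the following queries, where $T$ has depth at most $j$.

| Query | Answer | Cost |
|---|---|---|
| Sample | a draw from $p(\cdot\mid x_{<t})$, for any possible prefix | 1 |
| Probability | $p(E)$ exactly, for any $E\subseteq\mathcal X$ | 1 |
| Lookup | $T(x)$ exactly, for any $x$ | 1 |
| Sum | $\sum_x f(x,T(x))\bmod 2^B$, for any integer-valued $f$ | $B$ |

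An agent has cost $q$ if it never spends more than $q$ in an episode. A *sampling agent* uses only the first query.

Depth $0$ gives every marginal and conditional used by Trifle, including those with action constraints. By rounding and binary search it also gives entropies and MAP. Marginal MAP needs depth $1$.

The target distribution in [1] keeps the action sequences whose expected value exceeds a threshold. With the return as value estimate, its unnormalized form has depth $1$, and its normalizer and marginals have depth $2$. Backward induction has depth of order $H$.

## 3 When Does Tractability Help?

**Scenario #1: deterministic environments.** Suppose every observation, including the return, is determined by its prefix. Order $\mathcal X$ by decreasing return. Binary search with $O(n^2)$ probability queries finds the first trajectory of positive probability, and playing it is optimal.

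A sampling agent needs $\Omega(C)$ queries to be $(C,1/5)$-competitive, since only one of $C$ equally likely action sequences may be rewarded. Tractability therefore gives an exponential advantage here.

**Scenario #2: stochastic environments.** Every model has a stochastic version that poses essentially the same control problem, but on which exact inference reveals no more than sampling does.

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $n,k\ge2$ and $j\ge0$ satisfy $(j+1)\log_2k\le n$. Every model $p$ of horizon $H$ and size $n$ has a random version $p^+$, of horizon $H+2j+3$ and size $c_0n$, whose trajectories decode to trajectories of $p$, such that the following hold.*

*(a) With probability at least $1-1/n$ over $p^+$:*

- *Every policy $\pi$ of coverage $C$ in $p$ has a counterpart in $p^+$ with coverage at most $3k^jC$ and return at least $\frac58+\frac14J(\pi)-\frac1n$.*
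- *A policy in $p^+$ whose decoded trajectory has expected return $J$ earns at most $\frac58+\frac14J+\frac jk+\frac1n$.*

*(b) For every depth-$j$ agent $\mathcal A$ of cost $1\le q\le2^n$ there is a sampling agent $\mathcal A'$ of cost $(qn)^{c_0}$ such that, for every $p$, the following two laws are within total variation $1/n$: the trajectory of $\mathcal A'$ in $p$, and the decoded trajectory of $\mathcal A$ in the random model $p^+$.*

The proof is in Appendix B.

**Corollary 1.** *In the setting of Theorem 1, suppose a depth-$j$ agent of cost $q\le 2^n$ is $(3k^jC,\varepsilon)$-competitive on all models of horizon $H+2j+3$ and size $c_0n$. Then a sampling agent of cost $(qn)^{c_0}$ is*
$$\bigl(C,\;4\varepsilon+4j/k+10/n\bigr)\text{-competitive}$$
*on all models of horizon $H$ and size $n$.*

*Proof.* Let $\pi$ have coverage at most $C$. When (a) holds, the decoded return of $\mathcal A$ is at least $J(\pi)-4\varepsilon-4j/k-8/n$. The failure of (a) and the error in (b) each lose at most $1/n$. ∎

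For $k=\lceil8(j+1)/\varepsilon\rceil$ and $n\ge20/\varepsilon$, the error is at most $5\varepsilon$.

## 4 Simulating Tractable Models

A single exact query aggregates exponentially many trajectories, so its answer usually cannot be computed from a few samples. We instead generate answers with the correct *joint distribution* over the random choice of $p^+$.

### 4.1 From Additive Queries...

Let $r\in[0,1]^N$. Independently for each $z\in[N]$, draw *shares* $u_z,v_z\in\{0,1\}$ with uniform marginals and
$$\Pr[u_z=v_z]=\tfrac14+\tfrac12r_z.\tag{1}$$
An *additive query* of cost $B$ chooses integer-valued functions $f_z,f'_z$ and receives
$$\sum_z\bigl(f_z(u_z)+f'_z(v_z)\bigr)\bmod2^B.$$

**Theorem 2.** *Let $N\ge2$, $d\ge1$ and $\zeta\in(0,1)$. There is a simulator that answers adaptive additive queries of total cost at most $d$ as they arrive, and reads $\mathrm{poly}(d,\log N,1/\zeta)$ entries of $r$. For every $r$ and every querying algorithm, the joint law of the algorithm's randomness and the answers is within total variation $\zeta$ of the true law.*

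The proof is in Appendix A. The answers have entropy at most $d$, and this forces their distribution to be smooth in the directions contributed by almost all shares. Smoothness makes the probability of a transcript depend on $r$, approximately, through a family of weighted averages. One importance sample estimates enough of these averages at once.

### 4.2 ...To Nested Queries

We now construct $p^+$ so that every depth-$j$ query is additive. Let $M=2^{cn}$ for a large absolute integer $c$.

*Base tree.* Take the complete $M$-ary tree of depth $H$. From the root down, label each child independently with a draw from $p(\cdot\mid\text{labels on the path to its parent})$. A leaf $z\in[M]^H$ decodes to its label sequence. Let $r_z$ be the return of that sequence, and draw shares by (1). The first $H$ variables of $p^+$ select a leaf, with the same position types as in $p$.

*Final game.* Append actions $a_\ell$ and observations $o_\ell$, in the order $a_0,o_0,\dots,a_j,o_j$, followed by the return. Here $a_0,o_0\in\{0,1\}$, and $a_\ell,o_\ell\in\mathbb Z_k$ for $\ell\ge1$.

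*Masks.* Every variable other than the return also carries a *mask* in $\mathbb Z_k^j$ as part of its value. For $1\le\ell\le j$, let $\gamma_\ell$ be the sum of the $\ell$-th mask components of all variables before $a_\ell$.

Under $p^+$, all variables other than the return are independent and uniform. The return is $R=w_j$, where
$$w_0=\begin{cases}\mathbf 1[a_0=u_z]&\text{if }o_0=0,\\ \mathbf 1[a_0=v_z]&\text{if }o_0=1,\end{cases}\qquad w_\ell=\mathbf 1\bigl[a_\ell=\gamma_\ell+(1-w_{\ell-1})o_\ell\bigr].\tag{2}$$

If $u_z=v_z$, then playing $a_0=u_z$ and $a_\ell=\gamma_\ell$ earns $1$. If $u_z\ne v_z$, the same play earns at least $1/2$ in expectation. No play earns more than $1/2+j/k$ in that case, because $w_0$ is a fair bit and each later step turns $0$ into $1$ with probability $1/k$.

**Lemma 1.** *On $p^+$, every table of depth at most $j$ has the form $F(x,w_0(x))$, where $F$ does not depend on the labels or shares.*

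*Proof.* We show by induction on $i\le j$ that a table of depth at most $i$ has the form $F(x,w_\ell(x))$ with $\ell=j-i$, where $F$ is known and ignores mask components $1,\dots,\ell$.

For $i=0$ this holds because $p^+(x)$ is a constant times $\mathbf 1[R=w_j(x)]$.

Take a table of this form with $\ell\ge1$. Substituting (2) writes it as $F'(x,w_{\ell-1}(x))$, where $F'$ ignores components $1,\dots,\ell-1$. Now sum or maximize out a set $S$ of variables.

- If $S$ contains no variable before $a_\ell$, then $w_{\ell-1}$ is constant during the operation, and the required form is preserved.
- Otherwise, first vary the $\ell$-th mask component of one such variable. This leaves $F(x,\cdot)$ and $w_{\ell-1}$ unchanged, and gives $w_\ell=1$ for exactly one of the $k$ values. The result is $F(x,1)+(k-1)F(x,0)$ or $\max\{F(x,0),F(x,1)\}$. It is known and ignores components $1,\dots,\ell$, and so does the result of the whole operation.

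Pointwise functions preserve the required form. ∎

For each $x$, the bit $w_0(x)$ depends on a single share. Hence a sum query is an additive query of the same cost, and a lookup or sample needs at most one share. A probability query is a known multiple of an additive count with $O(\log|\mathcal X^+|)$ bits, where $\mathcal X^+$ is the trajectory space of $p^+$. Theorem 2 therefore applies to the whole agent.

## 5 The Depth That Suffices

Hiding the shares from $j$ rounds of inference costs a factor of about $k^j$ in coverage. The next theorem shows that this trade-off is essentially the right one.

**Theorem 3.**

*(i) Let $C\ge1$, $\varepsilon\in(0,1)$ and $\lambda=4(1+\log C)/\varepsilon$. Some agent of depth $O(\lambda/\log\lambda)$ and cost $O(n^2(n+\log(1/\varepsilon)))$ is $(C,\varepsilon)$-competitive on all models of size $n$.*

*(ii) There are absolute constants $c_1,K_0>0$ such that the following holds whenever $K_0\le\log C\le H^{1/10}$. Put $\Delta=\log C/\log\log C$. Any agent of depth at most $c_1\Delta$ that is $(C,1/5)$-competitive on all models of horizon $H$ and size $c_0H$ has cost at least $H^{c_1\Delta}$.*

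The proof is in Appendix C. The algorithm in (i) repeatedly splits the payoff into three parts. One is due to luck and has mean zero under every policy. One can be absorbed into the policy. The remainder has a smaller range than before. Write $\mathrm{KL}(\pi\|\mu)$ for $\mathrm{KL}(p^\pi\|p^\mu)$.

**Lemma 2.** *Let $\mu$ be a policy with the same support as the behavior policy, and let $G:\mathcal X\to[0,b]$. There are a policy $\mu'$ with that support, a payoff $G':\mathcal X\to[0,b-\log(1+b)]$ and a constant $W_0$ such that, for every policy $\pi$,*
$$\mathbb E_\pi G-\mathrm{KL}(\pi\|\mu)=W_0+\mathbb E_\pi G'-\mathrm{KL}(\pi\|\mu').\tag{3}$$
*If $p^\mu$ and $G$ are tables of depth $i$, then $p^{\mu'}$, $G'$ and the conditionals of $\mu'$ are tables of depth $i+2$.*

*Proof.* We work on prefixes of positive probability and set all tables to zero elsewhere. Let $V_t=\mathbb E_\mu[G\mid x_{\le t}]$ and $W_0=V_0$. We construct $W_t(x_{\le t})$ with
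$$\log(1+V_t)\le W_t\le V_t.\tag{4}$$

If position $t+1$ is an observation, put
$$W_{t+1}=(1-\theta)\log(1+V_{t+1})+\theta V_{t+1}.$$
Its mean given $x_{\le t}$ is at most $\log(1+V_t)$ at $\theta=0$, by Jensen's inequality, and equals $V_t$ at $\theta=1$. Choose the least $\theta\in[0,1]$ that makes this mean $W_t$.

If position $t+1$ is an action, put
$$e^{W_{t+1}}=(1-\theta)(1+V_{t+1})+\theta e^{V_{t+1}}.$$
Its conditional mean under $\mu$ is $1+V_t$ at $\theta=0$ and at least $e^{V_t}$ at $\theta=1$. Choose the least $\theta\in[0,1]$ that makes this mean $e^{W_t}$, and define
$$\mu'(x_{t+1}\mid x_{\le t})=\mu(x_{t+1}\mid x_{\le t})\,e^{W_{t+1}-W_t}.$$

Both cases preserve (4). Since $V_H=G$, the payoff $G'=G-W_H$ has the stated range. Observation increments of $W$ have mean zero under every policy, and action increments add up to $\log(p^{\mu'}/p^\mu)$. This gives (3).

One round of sums gives all the $V_t$ and the conditionals of $\mu$. A second gives the conditional means of $\log(1+V_{t+1})$ and $e^{V_{t+1}}$ for all $t$. The recursion for $W$ is a pointwise function of these tables. ∎

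## 6 Related Work and Conclusion

Return conditioning is known to confuse luck with good decisions [2, 3], and Liu et al. [1] proposed exact inference as a way to handle stochasticity. Those works analyze particular decision rules or a particular query. Our lower bounds apply to every adaptive agent built from the queries of Section 2.

Huang et al. [6] relate coverage to the sampling cost of selecting a single response. For planning with a simulator, Kearns, Mansour and Ng [7] removed the dependence on the number of states, and our base tree is their sampling construction. Later methods improve the dependence on accuracy at a fixed discount factor [8, 9]. Goldberg and Chen [10] approximate optimal stopping with a horizon-independent number of nested conditional expectations, which is the closest precedent we know for Theorem 3(i). Removing luck with a martingale, as in Lemma 2, comes from information relaxation [11].

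Theorem 2 belongs to the literature on lifting. The randomized lifting theorems of [12, 13] handle general communication protocols, with gadgets that grow with $N$. Constant-size gadgets are known for parity queries [14, 15]. Marginals are integer counts, and constant coverage overhead calls for a constant-size gadget, so we need both features together.

Our proofs borrow the entropy method for random walks [16] and a convolution-factor argument in the style of Mineka [17]. They also use local symmetries in the spirit of Cai, Fürer and Immerman [18], and heavy paths [19].

In deterministic environments, exact marginals make control easy. Over all stochastic environments, the resource that matters is how deeply inference can be nested, and the required depth is set by coverage.

**Limitations.** The results are worst-case and count queries, not running time. The model $p^+$ has large alphabets and need not have a small circuit. We therefore do not rule out gains on structured tasks such as those in [1], or algorithms that inspect a circuit's internals, as [22] does for another problem. Inner operations cannot depend on state or action names, and general kernel queries over pairs of trajectories are not covered. Theorem 3(i) assumes that its nested queries are available and does not supply a model class that answers them efficiently.

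# Supplementary Material

## A Proof of Theorem 2

We first show how to estimate the probability of one transcript.

**Lemma 3.** *Let $\Gamma$ be an abelian group of order at most $2^d$, and let $y,g_z,h_z\in\Gamma$ be given. With shares drawn by (1), put*
$$X_z=u_zg_z+v_zh_z,\qquad P(r)=\Pr\Bigl[\sum_zX_z=y\Bigr].$$
*For $0<\tau\le1/100$, one can read $\mathrm{poly}(d,\log N,1/\tau)$ entries of $r$ and output $\widehat P\ge0$ with*
$$\mathbb E|\widehat P-P(r)|\le O(\tau)\bigl(P(r)+2^{-d}\bigr).$$

*Proof.* Put $\delta=\tau2^{-d}$. Let $m$ be a multiple of $16$ of order $\log(N/\delta)$, with a sufficiently large constant. For a function $F$ on $\Gamma$, write $D_gF(x)=F(x)-F(x-g)$.

**Step 1: separate out the noise.** Give each $z$ an independent class $\kappa_z$. It equals $0$ with probability $1/2$, and each of $1,\dots,m$ with probability $1/(2m)$.

If $\kappa_z\ne0$, draw $u_z,v_z$ independently and uniformly. If $\kappa_z=0$, draw them with uniform marginals and $\Pr[u_z=v_z]=r_z$. This reproduces (1).

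For $S\subseteq[N]$, let $Y_S=\sum_{z\in S}X_z$ with independent uniform shares, and let $\nu_S$ be its law. Define
$$t_z(S)=\max\{\|D_{g_z}\nu_S\|_1,\ \|D_{h_z}\nu_S\|_1\}.$$
Convolution with a distribution contracts $\ell_1$, so $t_z(S)$ is nonincreasing in $S$. Put $S_l=\{z:\kappa_z=l\}$.

**Step 2: an entropy bound.** Let $z\in S$. The mutual information $I(X_z;Y_S)$ equals $\mathrm{Ent}(Y_S)-\mathrm{Ent}(Y_{S\setminus z})$. Adding an independent variable cannot decrease entropy, so
$$I(X_z;Y_S)\ge\mathrm{Ent}(Y_{S\setminus z}+u_zg_z)-\mathrm{Ent}(Y_{S\setminus z})\ge\tfrac18\|D_{g_z}\nu_{S\setminus z}\|_1^2.$$
The middle expression is a Jensen–Shannon divergence, and the last step is Pinsker's inequality. The same bound holds for $h_z$.

The $X_z$ are independent, so $\sum_{z\in S}I(X_z;Y_S)\le\mathrm{Ent}(Y_S)\le d$. Take $S=S_1$ and average over $\kappa$. The event $z\in S_1$ is independent of $S_1\setminus z$, so
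$$\sum_z\mathbb E\,t_z(S_1)^2\le\sum_z\mathbb E\,t_z(S_1\setminus z)^2\le16md.$$
Define
$$s_z=\max\Bigl\{\tfrac1N,\sqrt{2\,\mathbb E\,t_z(S_1)^2}\Bigr\},\qquad\alpha_z=ms_z,\qquad A=33m^3d.$$
These numbers depend on neither $r$ nor $\kappa$, and $\sum_z\alpha_z^2\le A$. Call $z$ *light* if $\alpha_z\le\tau/A$, and *heavy* otherwise. There are at most $A^3/\tau^2$ heavy indices.

Call $\kappa$ *good* if, for every $z$, at least $m/4$ of the sets $S_1,\dots,S_m$ satisfy $t_z(S_l)\le s_z$. Each such event has probability at least $1/2$ by Markov's inequality.

We use three facts from [20]. The indicators $\mathbf 1[\kappa_z=l]$ are negatively associated. Increasing functions of disjoint groups of them are negatively associated. Hoeffding's inequality holds for negatively associated variables. Together these give
$$\Pr[\kappa\text{ is not good}]\le Ne^{-m/8}\le\delta.$$

**Step 3: pointwise smoothness.** Fix a good $\kappa$, and put
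$$\mu=\nu_{S_1}*\dots*\nu_{S_m},\qquad F=\mu+\delta.$$
Fix a light $z$ and drop it from the subscripts. We claim that
$$|D_g^aD_h^bF|\le(2\alpha)^{a+b}F\qquad\text{for }0\le a,b\le2,\ \ 1\le a+b\le3.\tag{5}$$

Suppose a distribution $\nu$ has $\|D_g\nu\|_1\le s$. Put $I=\lfloor1/(4s)\rfloor$ and $\rho(x)=\min_{|i|\le I}\nu(x+ig)$. Telescoping shows that $\rho$ has mass at least $1-2Is\ge1/2$.

For any distribution $\omega$ on $\{ig:|i|\le I\}$ we have $\rho*\omega\le\nu$. So $\nu$ is an equal mixture of two distributions, one of which has $\omega$ as a convolution factor. A convolution of $m/16$ such distributions is therefore within $2\cdot2^{-m/16}$, in $\ell_1$, of a distribution with factor $\omega$.

Let $\omega_g$ be the law of $ig$, where $i\in\mathbb Z$ has probability proportional to $e^{-\alpha|i|}$. Take $\omega$ to be the law of $ig$ conditioned on $|i|\le I$. The discarded probability is at most $2e^{-\alpha(I+1)}\le2e^{-m/4}$. Define $\omega_h$ in the same way.

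Since $\kappa$ is good, we can apply this argument to four disjoint groups of $m/16$ factors of $\mu$. We obtain a distribution
$$\tilde\mu=\mu'*\omega_g*\omega_g*\omega_h*\omega_h$$
with $\|\mu-\tilde\mu\|_1\le\delta_1=O(2^{-m/16})$.

Pointwise, $|D_g\omega_g|\le(e^\alpha-1)\omega_g\le2\alpha\omega_g$, and likewise for $h$. Applying each difference to its own factor gives $|D_g^aD_h^b\tilde\mu|\le(2\alpha)^{a+b}\tilde\mu$. As $\alpha\ge1/N$,
$$|D_g^aD_h^bF|\le(2\alpha)^{a+b}(\mu+\delta_1)+2^{a+b}\delta_1\le(2\alpha)^{a+b}(\mu+2N^3\delta_1).$$
Our choice of $m$ makes $2N^3\delta_1\le\delta$, which proves (5).

**Step 4: reduction to linear forms.** Keep $\kappa$ fixed and good. Let $Z=\sum_{z\in S_0}X_z$ and
$$\Phi_\kappa(r)=\mathbb E\,F(y-Z)=\Pr\Bigl[\sum_zX_z=y\Bigm|\kappa\Bigr]+\delta.$$
This is multilinear in $r$. For $z\in S_0$,
$$\frac{\partial\Phi_\kappa}{\partial r_z}=\tfrac12\,\mathbb E\,(D_{g_z}D_{h_z}F)(y-Z+X_z),$$
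and the derivative is zero for other $z$.

Let $z$ be light. By (5), shifting the argument by $g_z$ or $h_z$ multiplies $F$ by at most $2$. The shift $X_z$ consists of at most two such steps. By the third-order cases of (5), deleting $X_z$ from the argument changes the derivative by at most $24\alpha_z^3\Phi_\kappa(r)$.

For $x\in\Gamma$, define the linear form
$$\Lambda_{\kappa,x}(r)=\sum_{\text{light }z\in S_0}\frac{D_{g_z}D_{h_z}F(x)}{2F(x)}\,r_z.$$
Its $z$-th coefficient is at most $2\alpha_z^2$ in absolute value.

Suppose $r,r'\in[0,1]^N$ agree on the heavy indices and $|\Lambda_{\kappa,x}(r'-r)|\le2\tau$ for every $x$. Along the segment from $r$ to $r'$, the derivative of $\log\Phi_\kappa$ is a weighted average of the numbers $\Lambda_{\kappa,x}(r'-r)$, up to an error of at most
$$24\sum_{\text{light }z}\alpha_z^3\le24\tau.$$
Hence
$$|\log\Phi_\kappa(r')-\log\Phi_\kappa(r)|\le26\tau.\tag{6}$$

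**Step 5: the estimator.** Read every heavy entry. Also read $O(A^2\tau^{-2}(d+\log(1/\delta)))$ independent light entries, choosing $z$ with probability proportional to $\alpha_z^2$.

This one sample gives an unbiased importance-sampling estimate of every $\Lambda_{\kappa,x}(r)$, with terms bounded by $2A$. For each good $\kappa$, Hoeffding's inequality and a union bound over $\Gamma$ show that all its estimates are within $\tau$, except with probability $\delta^2$.

Call $r'\in[0,1]^N$ *consistent* if it satisfies two conditions:

- It agrees with $r$ on the heavy indices.
- On a set of good $\kappa$ of probability at least $1-2\delta$, all the values $\Lambda_{\kappa,x}(r')$ are within $\tau$ of their estimates.

Consistency can be tested without further reads. By Markov's inequality, $r$ is consistent with probability at least $1-\delta$.

Output $\widehat P=P(r')$ for any consistent $r'$, or $0$ if there is none. If $r$ is consistent, then (6) holds on a set of $\kappa$ of probability at least $1-4\delta$. Averaging over $\kappa$ and then over the sample gives
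$$\mathbb E|\widehat P-P(r)|\le(e^{26\tau}-1)(P(r)+\delta)+5\delta.\qquad∎$$

*Proof of Theorem 2.* Fix the algorithm's randomness, and reveal each answer one bit at a time, least significant first.

Every function of a bit is affine. So the event that the transcript begins with a string $\sigma$ has the form in Lemma 3, where $\Gamma$ is a product of cyclic groups and has order $2^{|\sigma|}$. This event is specified by the queries issued so far. Let $P_\sigma$ be its probability.

After producing $\sigma$, the simulator estimates $P_{\sigma0}$ and $P_{\sigma1}$ with fresh randomness. It outputs $1$ with probability
$$\theta=\frac{\widehat P_{\sigma1}}{\widehat P_{\sigma0}+\widehat P_{\sigma1}},$$
taking $\theta=1/2$ if both estimates vanish. Since $\theta\widehat P_{\sigma0}=(1-\theta)\widehat P_{\sigma1}$,
$$|\theta P_\sigma-P_{\sigma1}|\le|\widehat P_{\sigma0}-P_{\sigma0}|+|\widehat P_{\sigma1}-P_{\sigma1}|.$$

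Couple the true and simulated transcripts until they first differ. The probability that they ever differ is at most
$$\sum_{1\le|\sigma|\le d}O(\tau)(P_\sigma+2^{-d})\le O(\tau)(d+2).$$
Take $\tau$ to be a small constant times $\zeta/d$. ∎

## B Proof of Theorem 1

Use the construction of Section 4.2. Its horizon is $H+2j+3$, and its size is $O(cn)$.

**Part (a).** The base tree has at most $M^H$ internal nodes. At each one there are at most $2^n$ possible labels, each of probability at least $2^{-n}$. For large $c$, Chernoff bounds and a union bound show that both of the following hold with probability at least $1-1/n$.

1. At every internal node, the frequency of each label among the children is within a factor $e^{\pm1/n^3}$ of its probability.
2. At every parent of leaves, the average of $\mathbf 1[u_z=v_z]$ over the children is within $1/n$ of the average of $\frac14+\frac12r_z$.

The last base variable is an observation, so it is uniform under every policy. By item 2, a policy with decoded return $J$ reaches equal shares with probability $\frac14+\frac12J\pm\frac1n$. The values of the final game then bound its return by $\frac58+\frac14J+\frac jk+\frac1{2n}$.

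Given $\pi$, define its counterpart as follows. At a base action position, draw an action from $\pi$ and select a uniform child with that label. In the final game, play $a_0=u_z$ and $a_\ell=\gamma_\ell$. Choose all masks uniformly.

By item 1, this policy has coverage at most $2k^je^{1/n^2}C\le3k^jC$, and its decoded return is at least $J(\pi)-1/n^2$. By item 2, its return is at least $\frac58+\frac14J(\pi)-\frac1n$.

**Part (b).** By Lemma 1 and the paragraph after it, the queries of $\mathcal A$ are additive, with total cost $d=O(cqn^2)$. Here $N=M^H$, so $\log_2N\le cn^2$.

The base observations of $p^+$ are uniform indices and masks, independent of the shares. We can treat them as part of the algorithm's randomness. Answer the queries with the simulator of Theorem 2, taking $\zeta=1/(2n)$. For every fixed labeling, this changes the law of the selected leaf by at most $1/(2n)$.

The agent $\mathcal A'$ runs this simulation and reveals labels only when they are needed.

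- To read $r_z$, it fills in the missing labels on the path to $z$, using at most $H$ sample queries.
- When $\mathcal A$ selects a child at an action position, $\mathcal A'$ reveals that child's label and plays it.
- At an observation position, $\mathcal A'$ selects a uniform child and mask. If the child is unlabeled, it receives the real observation as its label. Otherwise $\mathcal A'$ abandons the simulation and follows the behavior policy.

Until it is abandoned, the real history equals the decoded history. Each real observation has exactly the conditional law of an unrevealed label, so the process is a valid lazy sampling of the base tree.

The number of revealed labels is at most $(cqn)^{c'}$ for an absolute constant $c'$. The simulation is therefore abandoned with probability at most $H(cqn)^{c'}/M$. Since $q\le2^n$ and $M=2^{cn}$, this is at most $1/(2n)$ for large $c$. Fix such a $c$, and then choose $c_0$ large enough. ∎

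## C Proof of Theorem 3

### C.1 The Upper Bound

Apply Lemma 2 repeatedly, starting from the behavior policy $\beta$ and the payoff $G=\lambda R$.

While the range $b$ is at least $\sqrt\lambda$, each application reduces it by at least $\frac12\log\lambda$. While $b\ge1$, each reduces it by at least $\log2$. After $O(\lambda/\log\lambda)$ applications we have a policy $\mu$, a payoff $\bar G\in[0,1]$ and a constant $W$ such that
$$\lambda J(\pi)-\mathrm{KL}(\pi\|\beta)=W+\mathbb E_\pi\bar G-\mathrm{KL}(\pi\|\mu)\qquad\text{for all }\pi.$$

Taking $\pi=\mu$ gives $\lambda J(\mu)\ge W$. If $\pi$ has coverage at most $C$, then $\mathrm{KL}(\pi\|\beta)\le\log C$, so $\lambda J(\pi)\le W+1+\log C$. Hence $J(\mu)\ge J(\pi)-\varepsilon/4$.

The conditionals of $\mu$ are tables of depth $O(\lambda/\log\lambda)$. Put $B=n+\lceil\log_2(2n/\varepsilon)\rceil$, and draw each action in proportion to $\lfloor2^B\mu(a\mid x_{<t})\rfloor$. Any partial sum of these weights is one sum query of cost $B+1$, so binary search draws an action with $O(n)$ queries. Rounding changes the trajectory law by at most $H2^{n-B}\le\varepsilon/2$. This proves (i).

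### C.2 A Hard Family for Sampling Agents

**Lemma 4.** *Let $H$ be sufficiently large and $1\le D\le H^{1/10}$. No sampling agent of cost at most $H^{D/8}-1$ is $((100D)^{36D},0.9)$-competitive on all models of horizon $H$ and size $H$.*

*Proof.* Put
$$T=\Bigl\lfloor\frac{H-1}{2D}\Bigr\rfloor,\qquad L=\log(100D),\qquad\eta=\sqrt{2L/T},\qquad s(x)=\frac1{1+e^{-x}}.$$

**Construction.** An episode has $D$ stages of $T$ steps, and is padded with constant variables. A step consists of a uniform action $a\in\{\pm1\}$ and a uniform observation $(o,i)\in\{\pm1\}\times[H^4]$.

Each history $h$ at the start of a step has an independent hidden uniform sign $\xi(h)$. Each history at a stage boundary has a hidden *type* in $\{0,1\}$. In a stage that starts with type $1$, a step has increment $\xi(h)a$. In a stage that starts with type $0$, it has increment $\xi(h)o$.

For a history $z$ that ends a stage, let $S_z$ be the sum of that stage's increments, and put $X_z=\eta S_z-3L$. Independently for each such $z$, give it type $1$ with probability $s(X_z)$. The return is the final type. All signs and types are drawn once and then define a model.

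**Values.** Consider the following event: for every choice of all variables up to the last index $i$ of a stage, the fraction of indices giving type $1$ is within $1/H$ of $s(X_z)$. By Hoeffding's inequality and a union bound, it has probability $1-o(1)$. Assume it holds.

In a stage of type $0$, the increments are independent uniform signs under every policy. Hence
$$\mathbb E\,s(X_z)\le\Pr[S_z\ge\sqrt{2LT}]+s(-L)\le2e^{-L}.$$
If the root has type $0$, every policy therefore earns at most $D(2e^{-L}+1/H)=0.02+o(1)$.

In a stage of type $1$, a policy that knows the signs controls the increments. Let it draw them uniformly subject to $S_z\ge\sqrt{8LT}$, which ensures $X_z\ge L$. In other stages, let it follow the behavior policy.

The reverse Chernoff bound of [21] states that a sum of $T$ independent uniform signs is at least $y\sqrt T$ with probability at least $e^{-9y^2/2}$, for $\sqrt6\le y\le\sqrt T/2$. So this policy has coverage at most $e^{36LD}=(100D)^{36D}$. From a root of type $1$, it earns at least $1-D(e^{-L}+1/H)=0.99-o(1)$.

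**Indistinguishability.** Put $m=H^{D/8}$. Mark at most $m$ final histories and prescribe their types.

For a history $z$ at a stage boundary, let $\Lambda_z(b)$ be the probability of the prescriptions at or below $z$, given that $z$ has type $b$. Put
$$\ell_z=\log\frac{\Lambda_z(1)}{\Lambda_z(0)}\in[-\infty,\infty].$$
If $z$ is not final, then
$$\Lambda_z(b)=\mathbb E_b\prod_{z'}\bigl[(1-s(X_{z'}))\Lambda_{z'}(0)+s(X_{z'})\Lambda_{z'}(1)\bigr].$$
Here $z'$ ranges over the ends of the stage that have a marked history at or below them, and the expectation is over the signs of the stage.

The logarithm of the factor for $z'$ has derivative $s(X_{z'}+\ell_{z'})-s(X_{z'})$ in $X_{z'}$. Its absolute value is at most $\min\{1,|\ell_{z'}|/4\}$.

We now couple the signs under the two types. At each $h$, choose a continuation $(a^*,o^*,i^*)$ with the most marked descendants. Let the type-$0$ sign be $a^*o^*$ times the type-$1$ sign. The two increments then agree on this continuation.

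Any other continuation retains at most half of the marked descendants. So the path to each relevant $z'$ has at most $\log_2m$ disagreements, and the two values of $X_{z'}$ differ by at most $2\eta\log_2m$. It follows that
$$\frac{|\ell_z|}4\le\frac{\eta\log_2m}2\sum_{z'}\min\Bigl\{1,\frac{|\ell_{z'}|}4\Bigr\}.$$
For large $H$, the leading factor is at most $H^{-1/4}$. Iterating through the stages gives
$$|\ell_{\mathrm{root}}|\le4mH^{-D/4}=o(1).$$

**Conclusion.** Fix the agent's randomness and all the uniform draws in its queries and episode. Including the real return, it then reads at most $m$ final types. The event that its return is $1$ is a disjoint union of prescriptions of the kind just considered.

Its mean return under root type $1$ is therefore at most $e^{o(1)}$ times its mean return under root type $0$. Hence it is at most $0.02+o(1)$. Some model with root type $1$ satisfies the concentration event and gives the agent at most $0.03$. On that model the agent loses more than $0.9$ to the policy above. ∎

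### C.3 The Lower Bound

Let $D=\lfloor c_2\Delta\rfloor$ for a small absolute constant $c_2$. Suppose an agent of depth $j\le D$ and cost $q\ge1$ is $(C,1/5)$-competitive on all models of horizon $H$ and size $c_0H$. We may assume $q\le2^H$, since otherwise the bound holds.

Put $k=100(j+1)$, $n=H$ and $H_0=H-2j-3$. For small $c_2$ and large $K_0$,
$$3k^j(100D)^{36D}\le C,\qquad H_0\ge H/2,\qquad 1\le D\le H_0^{1/10},\qquad(j+1)\log_2k\le n.$$

Corollary 1 gives a sampling agent of cost $(qH)^{c_0}$ for models of horizon $H_0$. It competes with coverage $(100D)^{36D}$ up to error
$$\tfrac45+\tfrac4{100}+\tfrac{10}H<0.9.$$
Lemma 4 then forces $(qH)^{c_0}>H_0^{D/8}-1$. For large $K_0$, this gives $q\ge H^{c_1\Delta}$ with an absolute constant $0<c_1\le c_2$, which proves (ii). ∎
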